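# Reduced-rank mixture of experts models for multilevel data: the minimal gate and its cost in experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed mixture of experts (MMoE) model of Fung and Tseung approximates continuous mixed effects models through a softmax gate, whose inputs are $P$ covariates and one scalar random effect from each of $L$ levels. We determine how many linear combinations of these inputs the gate needs. Let $\omega$ be the largest number of levels of which none is nested in another and none is merely the interaction of coarser levels. If the effects have continuous distributions and the experts can approximate point masses, then $P+\omega$ combinations suffice for denseness. If every effect distribution has an absolutely continuous part, fewer never suffice, whatever the number and form of the experts. With normal effects, for example, one weighted sum can replace all $L$ effects for hierarchical data, while no reduction is possible for crossed data.

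We also find the cost of the reduction when there are no covariates or interaction levels and the experts are unrestricted. Fix a finite sample that exhibits the structure of the design. With $r$ combinations of uniform effects, $\omega\le r\le L$, every finite latent class model is approximated within $\epsilon$ by $O(\epsilon^{-(L-r)})$ experts, and a model with two classes per level requires this many. For normal effects the same holds up to logarithmic factors.

## 1 Introduction

A mixture of experts (MoE) model (Jacobs et al., 1991) describes a response as a mixture of simple distributions whose weights depend on covariates. Its approximation theory for independent observations includes the rates of Jiang and Tanner (1999), the conditional density results of Norets (2010) and the weak denseness theorem of Fung et al. (2019).

For clustered observations, Yau et al. (2003) and Ng and McLachlan (2007) add random effects to the MoE, and Yue et al. (2026) give a recent variant. Fung and Tseung (2022) propose a particularly small model for $L$ levels of clustering, the mixed MoE (MMoE), which Tseung et al. (2022) apply to insurance data. Given covariates $x\in\mathbb R^P$ and random effects $w\in\mathbb R^L$, the response has distribution function

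$$
F(y\mid x,w)=\sum_{j=1}^g\pi_j(x,w)F_0(y;\psi_j),\qquad
\pi_j(x,w)\propto\exp\{\alpha_{j0}+\alpha_j^Tx+\beta_j^Tw\}.\tag{1}
$$

They prove two denseness theorems. One covers targets with independent, possibly crossed, effects, and the other covers nested targets whose effects depend on their parents. They read these results as evidence that the model is parsimonious, and leave the required number of experts open.

Both of their proofs cut every coordinate of $(x,w)$ into intervals, so the coefficient matrix of the gate has full rank $P+L$. A classical random intercept model uses the effects only through one sum $\sigma_1w_1+\dots+\sigma_Lw_L$. We ask how far the MMoE can be reduced towards this form before denseness fails.

Rank restrictions on multinomial logits appear in Anderson (1984) and Yee and Hastie (2003). For the MoE, Wong et al. (2026) bound the rank that a router needs to realize sets of expert assignments, and Su et al. (2027) count the regions produced by a gate of given rank. These MoE results concern observed inputs. Closer to our question are Bailey and Telgarsky (2018) and Perekrestenko et al. (2021), who study the network size needed to generate a distribution from noise of lower dimension. There, every sample has its own noise, and one dimension suffices for approximation. In multilevel data the noise is shared between observations, and the pattern of sharing creates an obstruction that no increase in size removes.

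Our contributions are threefold. Firstly, we attach a width $\omega$ to every design and show that $P+\omega$ linear predictors suffice under the assumptions of Fung and Tseung (Theorem 1). This contains both of their theorems, and lowers the rank of the random effect coefficients from $L$ to one in the nested case. Secondly, we prove that $P+\omega$ predictors are necessary when each effect distribution has an absolutely continuous part (Theorem 2). An example shows that this condition cannot be omitted. Thirdly, we determine the number of experts needed at each rank between $\omega$ and $L$ (Theorem 3). That result concerns finite latent class targets and unrestricted experts, without covariates or interaction levels. It is sharp up to constants for uniform effects and up to logarithms for normal effects.

Section 2 introduces designs and target models, and Section 3 defines the reduced-rank MMoE. Section 4 gives the denseness threshold, and Section 5 counts the experts. Section 6 works through an example, and Section 7 discusses limitations. The proofs are in the appendices.

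## 2 Mixed effect models for general multilevel designs

A *design* is a finite or countable set $\mathcal I$ of observations together with $L$ partitions of $\mathcal I$, called levels. The blocks of a partition are its *units*, and $c_l(i)$ is the level-$l$ unit of observation $i$. Two observations *share* level $l$ if they lie in the same level-$l$ unit. We exclude degenerate levels throughout.

**Assumption 1.** The $L$ partitions are different. Each has at least two units, and at least one unit with two or more observations.

Write $k\preceq l$ if observations that share level $l$ always share level $k$. Write $k\prec l$ if also $k\ne l$, and call $k$ an *ancestor* of $l$. This is the usual nesting order of factors (Tjur, 1984). We number the levels so that $k\prec l$ implies $k<l$. A *chain* is a set of pairwise comparable levels, and an *antichain* is a set of pairwise incomparable ones.

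**Definition 1.** Level $l$ is *primary* if some two observations share all ancestors of $l$ but do not share $l$. Otherwise it is an *interaction*. The *width* $\omega$ of the design is the largest size of an antichain of primary levels.

An interaction is thus exactly the cross-classification of its ancestors. A level without ancestors is primary.

| Design | Levels | Width |
|---|---|---|
| Nested: $\mathcal I=\mathbb N^{L+1}$, $c_l(i)=(i_1,\dots,i_l)$ | $L$ | $1$ |
| Crossed: $\mathcal I=\mathbb N^{L+1}$, $c_l(i)=i_l$ | $L$ | $L$ |
| Classrooms in schools, crossed with streets in districts | $4$ | $2$ |
| Replicated full factorial in $q$ factors, with all interactions | $2^q-1$ | $q$ |

Let the covariate space $\mathcal X\subseteq\mathbb R^P$ be closed with nonempty interior. The case $P=0$ means that there are no covariates.

A *target model* gives each level-$l$ unit an effect in a complete separable metric space $\Theta_l$. Conditionally on the effects of levels $1,\dots,l-1$, the level-$l$ effects are independent. Each has law $G_l(\cdot\mid(\theta_k)_{k\prec l})$, where the $\theta_k$ are the effects of its ancestor units and $G_l$ is any probability kernel. Let $\theta_i$ collect the $L$ effects of observation $i$. For finite $I\subseteq\mathcal I$, the responses $y_i\in\mathbb R^K$ have joint distribution function

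$$
\tilde H(\boldsymbol y\mid\boldsymbol x)=\mathbb E\prod_{i\in I}H(y_i\mid x_i,\theta_i),\tag{2}
$$

where the distribution function $H(y\mid x,\theta)$ is continuous in $(y,x,\theta)$.

The crossed and nested designs in the table give the target classes of Theorems 1 and 2 of Fung and Tseung (2022), respectively. Related latent variable representations arise from exchangeability (Aldous, 1981; Austin and Panchenko, 2014; Jung et al., 2020).

## 3 Mixture of experts model with a reduced-rank gate

In the MMoE, unit $s$ of level $l$ has a real effect $w_l^{(s)}$ with a prescribed law $\Phi_l$, and all these effects are independent. Put $w_i=(w_l^{(c_l(i))})_{l\le L}$ and $\Phi=\Phi_1\otimes\dots\otimes\Phi_L$. The joint distribution function is

$$
\tilde F(\boldsymbol y\mid\boldsymbol x)=\mathbb E\prod_{i\in I}F(y_i\mid x_i,w_i),\tag{3}
$$

with $F$ as in (1).

**Definition 2.** Let $A$ and $B$ be the matrices with rows $(\alpha_j-\alpha_1)^T$ and $(\beta_j-\beta_1)^T$. The *effect rank* of the MMoE is the rank of $B$. Its *total rank* is the rank of the block matrix $(A,B)$.

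Effect rank $r$ implies total rank at most $P+r$. With effect rank one, the gate has the form

$$
\pi_j(x,w)\propto\exp\{\alpha_{j0}+\alpha_j^Tx+b_j(\sigma_1w_1+\dots+\sigma_Lw_L)\}.\tag{4}
$$

Our rank lower bound applies to a larger class. An *index model* is a model (3) in which the conditional law of the response is $R(\cdot\mid Ax+Bw)$, for matrices $A,B$ and an arbitrary probability kernel $R$. Its ranks are defined in the same way, and every MMoE is an index model.

For denseness we use the two conditions imposed by Fung and Tseung.

**Assumption 2.** Every point mass in $\mathbb R^K$ is a weak limit of experts $F_0(\cdot;\psi)$.

**Assumption 3.** Every $\Phi_l$ is continuous, that is, has no atoms.

## 4 Denseness theory

For finite $I\subseteq\mathcal I$ and compact $\bar{\mathcal X}\subseteq\mathcal X$, let

$$
\Delta_{I,\bar{\mathcal X}}(\tilde F,\tilde H)=\sup_{\boldsymbol y}\ \sup_{\boldsymbol x\in\bar{\mathcal X}^I}|\tilde F(\boldsymbol y\mid\boldsymbol x)-\tilde H(\boldsymbol y\mid\boldsymbol x)|.
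$$

**Definition 3.** A class of models is *compactly dense* if, for every target $\tilde H$, it contains a sequence $\tilde F_n$ with $\Delta_{I,\bar{\mathcal X}}(\tilde F_n,\tilde H)\to0$ for all $I$ and $\bar{\mathcal X}$.

**Theorem 1.** *Under Assumptions 1 to 3, the MMoE models of effect rank at most $\omega$ are compactly dense.*

The proof, in Appendix A, uses one weighted sum for each chain of primary levels and reads a label for each level from a different scale of that sum. At fine scales the ancestors' effects act as an unknown shift. This does no harm, because all observations in a unit have the same ancestor units. The labels become uniform by the mechanism of Poincaré's method of arbitrary functions (see Engel, 1992).

For the converse, call a finite set $I\subseteq\mathcal I$ a *witness set* if, for each level $l$, it contains

- (a) two different observations sharing $l$;
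- (b) for each $k\not\preceq l$, two observations sharing $l$ but not $k$;
- (c) if $l$ is primary, two observations sharing all ancestors of $l$ but not $l$.

Assumption 1 and the definitions give a witness set with at most $2L(L+1)$ observations.

For $m\ge2$ and $b\ge0$, let $\tilde H_{m,b}$ be the following target. All effects are independent and uniform on $\{0,\dots,m-1\}$. The response is a uniform vector on $(0,1)^K$ whose first coordinate is shifted by

$$
\sum_{l=1}^L m^{l-1}\theta_l+b|x|_\infty.\tag{5}
$$

Here the origin is placed at an interior point of $\mathcal X$.

**Theorem 2.** *Suppose that Assumption 1 holds and that every $\Phi_l$ has a nonzero absolutely continuous part. There are $m$, $b$, a compact set $\bar{\mathcal X}$ and a constant $c>0$ such that*

$$
\Delta_{I,\bar{\mathcal X}}(\tilde F,\tilde H_{m,b})\ge c
$$

*for every witness set $I$ and every index model $\tilde F$ of total rank less than $P+\omega$.*

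The proof is in Appendix B. Together the two theorems locate the threshold.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and every $\Phi_l$ has a density. The least effect rank at which the MMoE is compactly dense is $\omega$, and the least total rank is $P+\omega$.*

In particular, the gate (4) suffices for a hierarchy of any depth, even when the target has random slopes and dependent effects. In the crossed design the full rank $P+L$ is necessary.

**Remark 1.** Theorem 2 fails for some continuous singular laws. Let every $\Phi_l$ be the law of $\sum_{k\ge1}\xi_k3^{-Lk}$, where the $\xi_k$ are independent fair bits. The ternary digits of $\eta=\sum_l3^{-l}w_l$ determine all the bits. Hence $w\mapsto\eta$ is injective on the compact support of $\Phi$, and its inverse extends continuously to $\mathbb R$. The uniform labels $\Phi_l(w_l)$ are then continuous functions of $\eta$. Steps 2 and 3 of Appendix A give denseness at effect rank one for every design with $L$ levels.

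For normal effects, the obstruction can be stated through variance components. Write $\mathsf E_S$ for conditional expectation given $(w_k)_{k\in S}$. We use $\mathsf E_{\preceq l}$, $\mathsf E_{\prec l}$ and $\mathsf E_{-l}$ for the sets $\{k\preceq l\}$, $\{k\prec l\}$ and $\{k\ne l\}$. Fix $x$. For a transformed response $\phi(y)$ with finite positive variance, the variance partition coefficient (cf. Goldstein et al., 2002) of level $l$ is

$$
v_l(\phi)=\frac{\operatorname{Var}\mathsf E_{\preceq l}\phi(y)-\operatorname{Var}\mathsf E_{\prec l}\phi(y)}{\operatorname{Var}\phi(y)}.
$$

**Proposition 1.** *In an index model with standard normal effects and effect rank $r$,*

$$
\sum_{l\in\mathcal A}\ \sup_\phi v_l(\phi)\le r\qquad\text{for every antichain }\mathcal A.
$$

Each level may use its own transformation. In the crossed design, $v_l(\phi)$ is the correlation between two transformed responses that share only level $l$. Consider a bivariate response whose first coordinate has within-row correlation above $1/2$ and whose second has within-column correlation above $1/2$. Applying the proposition to truncations of the two coordinates shows that such a model is not a weak limit of rank-one models with normal effects.

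## 5 The number of experts at a given rank

In this section $P=0$ and every level is primary, as in the first three designs of the table. The experts may be arbitrary distributions, so that the count measures only the work done by the gate.

Fix a witness set $I$. Let $g_r(\epsilon;\tilde H)$ be the least number of experts in an MMoE of effect rank at most $r$ with $\Delta_I(\tilde F,\tilde H)\le\epsilon$. A *latent class target* is one in which every $\Theta_l$ is finite. An example is $\tilde H_{2,0}$, which has two equally likely classes at each level.

**Theorem 3.** *Suppose that Assumption 1 holds, $P=0$ and all levels are primary. Let $\omega\le r\le L$ and $0<\epsilon<1/2$.*

*(i) Suppose that every $\Phi_l$ has a density that is positive and continuous on an open interval and zero outside it. Then*

$$
g_r(\epsilon;\tilde H_{2,0})\ge c\,\epsilon^{-(L-r)},
$$

*where $c>0$ depends only on $L$ and $\Phi$.*

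*(ii) For every latent class target $\tilde H$,*

$$
g_r(\epsilon;\tilde H)\le
\begin{cases}
C\epsilon^{-(L-r)}&\text{if every }\Phi_l\text{ is uniform on }(0,1),\\
C\{\epsilon^{-1}\log(1/\epsilon)\}^{L-r}&\text{if every }\Phi_l\text{ is standard normal},
\end{cases}
$$

*where $C$ depends only on $L$, $|I|$ and $\tilde H$. These upper bounds also hold with the error measured in total variation.*

At full rank, the number of experts stays bounded as $\epsilon\to0$. For $\tilde H_{2,0}$ with uniform effects, each predictor removed multiplies it by a factor of order $1/\epsilon$, down to rank $\omega$. Below $\omega$, Theorem 2 gives a latent class target that no number of experts can approximate.

The proof is in Appendix C. The lower bound places no restriction on the size of the gate coefficients. It replaces the gate by a partition into $g$ convex cells, and shows that cells carrying half of the probability each have volume $O(\epsilon^{L-r})$ within a fixed box.

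## 6 Numerical illustration

Take classrooms within schools, with standard normal effects $w_1$ for the school and $w_2$ for the classroom. We want an independent fair sign for every school and every classroom. At rank two, the signs of $w_1$ and $w_2$ do this with four experts. At rank one, put $\eta=w_1+\sigma w_2$ and use

$$
\text{school label}=\operatorname{sign}\eta,\qquad
\text{classroom label}=\operatorname{sign}\sin(2\pi\eta/\sigma).
$$

The school label differs from $\operatorname{sign}w_1$ with probability $\arctan(\sigma)/\pi$. The classroom label is constant within a classroom. By the Fourier series of the square wave, its conditional mean given $w_1$ is at most

$$
\frac4\pi\sum_{t=1,3,5,\dots}t^{-1}e^{-2\pi^2t^2}<4\times10^{-9}
$$

in absolute value. Both labels are constant on intervals of length $\sigma/2$, and each interval uses one expert.

| $\sigma$ | Error probability of the school label | Experts covering $-4\le\eta\le4$ |
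|---|---|---|
| $0.1$ | $0.032$ | $160$ |
| $0.01$ | $0.0032$ | $1{,}600$ |
| $0.001$ | $0.00032$ | $16{,}000$ |

If the two factors were crossed, observations with the same $w_2$ could have independent values of $w_1$. Their second labels would then be nearly independent, although they ought to agree. Theorem 2 shows that no other rank-one construction achieves denseness in that design.

## 7 Discussions

For effects with densities, and experts that approximate point masses, the width of the design determines the smallest gate at which the MMoE is dense. Further nested levels within a hierarchy do not raise the required rank, and neither do interactions. Further crossed factors do. For hierarchical data, it follows that additivity of the random effects in the predictor imposes no restriction on weak limits when the link is left unspecified.

The reduced models need not be convenient to fit. Our construction uses widely separated scales and rapidly alternating experts, and Theorem 3 shows that many experts can be unavoidable.

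Three questions remain open here: the exact logarithmic factor for normal effects, the number of experts for designs with interactions, and the minimal rank for a general singular law. Theorem 1 concerns weak convergence and gives no control of moments or of Kullback–Leibler divergence.

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.

Anderson, J. A. (1984). Regression and ordered categorical variables. *J. R. Stat. Soc. B* 46, 1–30.

Austin, T. and Panchenko, D. (2014). A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probab. Theory Related Fields* 159, 809–823.

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS* 31.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 161–166.

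Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Engel, E. (1992). *A Road to Randomness in Physical Systems*. Springer.

Fung, T. C., Badescu, A. L. and Lin, X. S. (2019). A class of mixture of experts models for general insurance: Theoretical developments. *Insurance Math. Econom.* 89, 111–127.

Fung, T. C. and Tseung, S. C. (2022). Mixture of experts models for multilevel data: modelling framework and approximation theory. arXiv:2209.15207. Journal version: *Neurocomputing* 626 (2025), 129357. We refer to the arXiv version.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Goldstein, H., Browne, W. and Rasbash, J. (2002). Partitioning variation in multilevel models. *Understanding Statistics* 1, 223–231.

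Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3, 79–87.

Jiang, W. and Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *Ann. Statist.* 27, 987–1011.

Jung, P., Lee, J., Staton, S. and Yang, H. (2020). A generalization of hierarchical exchangeability on trees to directed acyclic graphs. arXiv:1812.06282.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *IEEE Conference on Computational Complexity*.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 105–142.

Ng, S.-K. and McLachlan, G. J. (2007). Extension of mixture-of-experts networks for binary classification of hierarchical data. *Artif. Intell. Med.* 41, 57–67.

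Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.* 38, 1733–1766.

Perekrestenko, D., Eberhard, L. and Bölcskei, H. (2021). High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

Su, Y., Ma, C., Zhou, D. and Liu, Y. (2027). Relative weight allocation: A new paradigm for expressivity analysis. arXiv:2612.43413.

Tjur, T. (1984). Analysis of variance models in orthogonal designs. *Internat. Statist. Rev.* 52, 33–65.

Tseung, S. C. et al. (2022). A posteriori risk classification and ratemaking with random effects in the mixture-of-experts model. arXiv:2209.15212.

Wong, H., Goel, S. and Boix-Adserà, E. (2026). MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301.

Yau, K. K., Lee, A. H. and Ng, A. S. (2003). Finite mixture regression model with random effects: application to neonatal hospital length of stay. *Comput. Statist. Data Anal.* 41, 359–366.

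Yee, T. W. and Hastie, T. J. (2003). Reduced-rank vector generalized linear models. *Stat. Model.* 3, 15–41.

Yue, X., Yan, X., Han, H. and Fu, L. (2026). Mixed effects mixture of experts: Modeling double heterogeneous trajectories. arXiv:2603.07479.

## Appendix A. Proof of Theorem 1

It suffices to make $\Delta_{I,\bar{\mathcal X}}$ arbitrarily small for fixed $I$ and $\bar{\mathcal X}$. A single sequence is then obtained by exhausting $\mathcal I$ with finite sets and $\mathcal X$ with the sets $\mathcal X\cap[-n,n]^P$.

We use the inequality $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for numbers in $[0,1]$. We also use Pólya's theorem: weak convergence to a continuous distribution function on $\mathbb R^K$ implies uniform convergence.

### A.1 Step 1: Recovering uniform labels from $\omega$ predictors

Give all units independent uniform labels $U_l^{(s)}$ on $\mathbb T=\mathbb R/\mathbb Z$, and let $U_i\in\mathbb T^L$ collect the labels of observation $i$.

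**Lemma 1.** *The law of $(U_i)_{i\in I}$ is a weak limit of laws of $(\Lambda(Bw_i))_{i\in I}$, where $B\in\mathbb R^{\omega\times L}$ and $\Lambda:\mathbb R^\omega\to\mathbb T^L$ is continuous.*

*Proof.* Put $\hat\Phi_l(u)=\int e^{2\pi\mathrm iuw}\,\Phi_l(dw)$. Wiener's theorem states that $T^{-1}\int_0^T|\hat\Phi_l(u)|^2du\to0$ as $T\to\infty$ when $\Phi_l$ has no atoms. Hence there are $M_n\ge n$ with

$$
\sum_l\sum_{0<|t|\le n}|\hat\Phi_l(tM_n)|^2\le1/n,\tag{6}
$$

where $t$ ranges over integers. Write $M=M_n$.

*Primary levels.* By Dilworth's (1950) theorem, a finite partial order whose largest antichain has size $\omega$ can be partitioned into $\omega$ chains. Partition the primary levels in this way. Let $\mathcal C(l)$ be the chain of $l$, and let $d_l$ be its position in that chain, counted from the coarsest level. Define the predictors and labels by

$$
\eta_{\mathcal C}=\sum_{k\in\mathcal C}M^{-2d_k}w_k,\qquad
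V_l=M^{2d_l+1}\eta_{\mathcal C(l)}\pmod1 .
$$

In $V_l$, the effects of finer levels have coefficients at most $1/M$. So for an observation $i$ in unit $s$ of level $l$, the label differs by a term tending to zero from

$$
Z_l^{(s)}=Mw_l^{(s)}+\sum_{k\in\mathcal C(l),\,k\prec l}M^{2(d_l-d_k)+1}w_k^{(c_k(i))}\pmod1 .
$$

By nesting, the right side depends on $i$ only through $s$.

Consider a nonzero integer combination $\sum t_{l,s}Z_l^{(s)}$ over the primary units meeting $I$. Choose $(l,s)$ with $t_{l,s}\ne0$ and $l$ as large as possible. Apart from $Z_l^{(s)}$, the effect $w_l^{(s)}$ occurs only in labels of levels larger than $l$. Its coefficient in the combination is therefore $t_{l,s}M$. By independence, the corresponding Fourier coefficient has modulus at most $|\hat\Phi_l(t_{l,s}M)|$, which tends to zero by (6). Thus the primary labels converge jointly to independent uniform variables.

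*Interactions.* For an interaction $l$, let $\mathcal P(l)$ be the set of its primary ancestors. By induction on $l$, two observations share $l$ exactly when they share every level of $\mathcal P(l)$. Assumption 1 then shows that these sets are nonempty and differ between interactions. Extend a vector $u$ of primary labels by the continuous rule

$$
u_l=M'\prod_{k\in\mathcal P(l)}\cos(2\pi u_k)\pmod1 .\tag{7}
$$

Apply (7) to the exact primary labels. Each interaction unit receives $M'$ times a nonconstant monomial in the variables $\cos(2\pi U_k^{(s)})$. Different units, whether of the same level or not, receive different monomials.

A Fourier coefficient involving some interaction unit therefore has the form

$$
\mathbb E\big[e^{2\pi\mathrm i\,t\cdot U}e^{2\pi\mathrm iM'p(U)}\big],
$$

where $U$ collects the primary labels and $p$ is a nonconstant trigonometric polynomial. The gradient of $p$ vanishes only on a null set. Hence the image under $p$ of the complex measure $e^{2\pi\mathrm i\,t\cdot u}du$ is absolutely continuous, and the coefficient tends to zero as $M'\to\infty$ by the Riemann–Lebesgue lemma. All other nontrivial Fourier coefficients are zero.

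Letting first $n\to\infty$ and then $M'\to\infty$ proves the lemma. ∎

### A.2 Step 2: Approximating the target by an index model

A probability kernel into a complete separable metric space can be realized as a measurable function of its argument and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). Applying this level by level, we may take $\theta_i=T(U_i)$ for a single Borel map $T$.

By Pólya's theorem, $(x,\theta)\mapsto H(\cdot\mid x,\theta)$ is continuous in the supremum norm. Since $\bar{\mathcal X}$ is compact,

$$
\varrho(\theta,\theta')=\sup_{y,\ x\in\bar{\mathcal X}}|H(y\mid x,\theta)-H(y\mid x,\theta')|
$$

is a bounded continuous pseudometric. Fix $\delta>0$. By separability, there is a Borel map $T'$ with finitely many values $\theta^1,\dots,\theta^q$ such that $\int\varrho(T(u),T'(u))\,du\le\delta$.

Convolve the indicators $1\{T'=\theta^v\}$ with a continuous approximate identity on $\mathbb T^L$. This gives continuous functions $\chi_v\ge0$ that sum to one and have total $L^1$ error at most $\delta$. Put

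$$
H'(y\mid x,u)=\sum_v\chi_v(u)H(y\mid x,\theta^v).
$$

Then $\mathbb E\prod_iH'(y_i\mid x_i,U_i)$ is uniformly within $2|I|\delta$ of $\tilde H$. It depends on the law of the labels only through the finitely many numbers $\mathbb E\prod_i\chi_{v_i}(U_i)$. By Lemma 1, replacing $U_i$ with a suitable $\Lambda(Bw_i)$ changes it uniformly by at most $\delta$. For this choice, define

$$
R(y\mid x,\eta)=H'(y\mid x,\Lambda(\eta)).
$$

### A.3 Step 3: Approximating the index model by an MMoE

Choose a compact $D\subset\mathbb R^\omega$ with $\mathbb P(Bw\notin D)\le\delta$. On $\bar{\mathcal X}\times D$, the map $z\mapsto R(\cdot\mid z)$ is uniformly continuous in the supremum norm. Choose $h>0$ so that it varies by at most $\delta$ over distances up to $2h$, and choose an $h$-net $z_1,\dots,z_n$ in this set. The weights

$$
\gamma_a(z)\propto\exp\{-t|z-z_a|^2\}\propto\exp\{t(2z_a^Tz-|z_a|^2)\}
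$$

give total mass at most $ne^{-3th^2}$ to net points farther than $2h$ from $z$. Take $t$ large enough that this is at most $\delta$.

Each $R(\cdot\mid z_a)$ is a continuous distribution function. By Assumption 2 and Pólya's theorem, it is uniformly within $\delta$ of a finite mixture $\sum_vp_{av}F_0(\cdot;\psi_{av})$ with positive weights.

The products $\gamma_a(x,Bw)p_{av}$ form a gate as in (1), with all effect coefficients in the row space of $B$. The resulting conditional distribution function is within $3\delta$ of $R$ when $(x,Bw)\in\bar{\mathcal X}\times D$. This step therefore adds at most $4|I|\delta$ to the joint error. The total error is at most $(6|I|+1)\delta$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 Step 1: What pairs of observations reveal

Given $(y,x)$, subtract $b|x|_\infty$ from the first coordinate of $y$. Assign the result to the integer $n\in\{0,\dots,m^L-1\}$ whose interval $(n,n+1]$ contains it, with the two extreme intervals extended to infinity. Let $\hat\theta_l$ be the coefficient of $m^{l-1}$ in the base-$m$ expansion of $n$. Under $\tilde H_{m,b}$, we have $\hat\theta_l=\theta_l$ almost surely.

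For an approximating index model, let $p_l^x(w)\in\mathbb R^m$ be the probability vector of $\hat\theta_l$ given $(x,w)$. Put $q_l=\mathsf E_{\preceq l}\,p_l^0$. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Phi;\mathbb R^m)$.

**Lemma 2.** *Let $I$ be a witness set, let $0\in\bar{\mathcal X}$, and suppose that $\Delta_{I,\bar{\mathcal X}}(\tilde F,\tilde H_{m,b})\le\epsilon$. Put $\delta=4m^{2L}\epsilon$. Then, for every primary level $l$ and every $x\in\bar{\mathcal X}$,*

$$
\|q_l\|^2\ge1-L\delta,\qquad
\|p_l^x-q_l\|\le3\sqrt{L\delta},\qquad
\|\mathsf E_{-l}q_l\|^2\le\frac1m+\delta .
$$

*Proof.* Drop the subscript $l$ from $p$ and $q$. Take two different observations in $I$ with covariates $x$ and $0$, and let $S$ be the set of levels they share. In the approximating model, their values of $\hat\theta_l$ agree with probability $\langle p^x,\mathsf E_Sp^0\rangle$. In the target, this probability is $1$ if $l\in S$ and $1/m$ otherwise. The event is a disjoint union of at most $m^{2L}$ rectangles in two coordinates, so the two probabilities differ by at most $\delta$.

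Pair (a) gives $\|p^0\|^2\ge1-\delta$ and $\|p^x-\mathsf E_Sp^0\|^2\le2\delta$. The latter also holds at $x=0$, so $\|p^x-p^0\|\le\sqrt{8\delta}$.

For $k\not\preceq l$, pair (b) gives $\|\mathsf E_{-k}p^0\|^2\ge1-\delta$, and hence $\|p^0-\mathsf E_{-k}p^0\|^2\le\delta$. The Efron–Stein (1981) inequality, applied conditionally on $(w_k)_{k\preceq l}$, gives

$$
\|p^0-q\|^2\le\sum_{k\not\preceq l}\|p^0-\mathsf E_{-k}p^0\|^2\le(L-1)\delta .
$$

The first claim follows by orthogonality. The second follows from $\sqrt8+\sqrt{L-1}\le3\sqrt L$.

Finally, $\mathsf E_{-l}q=\mathsf E_{\prec l}p^0$. For pair (c), the set $S$ contains all ancestors of $l$ and omits $l$. Hence $\|\mathsf E_{\prec l}p^0\|^2\le\|\mathsf E_Sp^0\|^2\le1/m+\delta$. ∎

### B.2 Step 2: A shift that the predictors cannot detect

By the Lebesgue density theorem, there are $\kappa,\ell>0$ and Borel sets $J_1,\dots,J_L$ with the following properties:

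- each $J_k$ has measure at least $3\ell$ and lies in an interval of length $4\ell$;
- $\Phi_k$ dominates $\kappa$ times Lebesgue measure on $J_k$;
- $\bar{\mathcal X}:=[-\ell,\ell]^P\subseteq\mathcal X$.

For $|v|\le\ell$, the set $J_k\cap(J_k-v)$ has measure at least $6\ell-5\ell=\ell$. Put $\mu=(\kappa\ell)^\omega$ and $b=m^L/\ell$, where $m\ge2$ satisfies $1/m\le\kappa\ell\mu$.

Let $\mathcal A$ be an antichain of $\omega$ primary levels. Consider an index model of total rank less than $P+\omega$, and let $\epsilon$ be its error. The $P+\omega$ columns belonging to the covariates and to $\mathcal A$ are linearly dependent. So there are $a\in\mathbb R^P$ and $t\in\mathbb R^L$, with $t$ supported on $\mathcal A$, such that

$$
Aa+Bt=0,\qquad\max(|a|_\infty,|t|_\infty)=1 .
$$

The conditional laws of the response at $(0,w)$ and at $(sa,w+st)$ are equal for all $s$.

For $|s|\le\ell$, define a product measure $\nu_s$ on $\mathbb R^L$. Its factor is $\Phi_k$ for $k\notin\mathcal A$, and $\kappa$ times Lebesgue measure on $J_k\cap(J_k-st_k)$ for $k\in\mathcal A$. It has mass at least $\mu$. Both $\nu_s$ and its image under $w\mapsto w+st$ are dominated by $\Phi$.

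*Case 1: $|a|_\infty=1$.* The model's marginal laws at $x=0$ and $x=\ell a$ both dominate $\int R(\cdot\mid Bw)\,\nu_\ell(dw)$, which has mass at least $\mu$. In the target, the first response coordinate is almost surely at most $m^L$ at $x=0$ and greater than $m^L$ at $x=\ell a$. Hence $2\epsilon\ge\mu$.

*Case 2: $|t_l|=1$ for some $l\in\mathcal A$.* Changing signs if necessary, take $t_l=1$. No ancestor of $l$ belongs to $\mathcal A$, so $q_l(w+st)=q_l(w+se_l)$, where $e_l$ is the $l$th coordinate vector. Also $p_l^{sa}(w+st)=p_l^0(w)$. By Lemma 2 and the two dominations, $q_l(w)$ and $q_l(w+se_l)$ are within $6\sqrt{L\delta}$ in $L^2(\nu_s)$. Since $|q_l|\le1$ and $\|q_l\|^2\ge1-L\delta$,

$$
\int q_l(w)^Tq_l(w+se_l)\,\nu_s(dw)\ge\mu-L\delta-6\sqrt{L\delta}.\tag{8}
$$

Integrate (8) against $\kappa\,ds$ over $[-\ell,\ell]$. The integrand is nonnegative, and $\nu_s(dw)\le1\{w_l+s\in J_l\}\Phi(dw)$. Substituting $w_l'=w_l+s$ and using $\kappa1\{w'_l\in J_l\}\,dw'_l\le\Phi_l(dw_l')$ bounds the resulting left side by $\langle q_l,\mathsf E_{-l}q_l\rangle$. Lemma 2 now gives

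$$
2\kappa\ell\big(\mu-L\delta-6\sqrt{L\delta}\big)\le\frac1m+\delta\le\kappa\ell\mu+\delta .
$$

This bounds $\delta$, and hence $\epsilon$, below by a positive constant that does not depend on the model. Theorem 2 follows. ∎

### B.3 Proof of Proposition 1

Gebelein's (1941) inequality states that $\operatorname{Var}\mathbb E[f(X)\mid Y]\le\rho^2\operatorname{Var}f(X)$ for a bivariate normal pair with correlation $\rho$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ onto the row space of the submatrix of $B$ with columns in $\mathcal A$. Its trace is at most $r$. Fix $l\in\mathcal A$ and put $f(w)=\mathbb E[\phi(y)\mid w]$.

Condition on the effects outside $\mathcal A$. Then $f$ is a function of $\xi=\Pi w_{\mathcal A}$. The variable $w_l-\xi_l$ is independent of $\xi$, and $\operatorname{Var}\xi_l=\Pi_{ll}$. Thus $\mathbb E[f\mid w_l]=\mathbb E[\mathbb E(f\mid\xi_l)\mid w_l]$. Apply Gebelein's inequality and average over the conditioning to obtain

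$$
\|\mathsf E_{\mathcal A^c\cup\{l\}}f-\mathsf E_{\mathcal A^c}f\|^2\le\Pi_{ll}\operatorname{Var}f .
$$

All ancestors of $l$ lie in $\mathcal A^c$. Hence the contraction $\mathsf E_{\preceq l}$ maps the function on the left to $\mathsf E_{\preceq l}f-\mathsf E_{\prec l}f$, whose squared norm is the numerator of $v_l(\phi)$. Since $\operatorname{Var}f\le\operatorname{Var}\phi(y)$, we get $v_l(\phi)\le\Pi_{ll}$. Summing over $l\in\mathcal A$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Steps 1 to 4 prove part (i), and Step 5 proves part (ii). It suffices to treat small $\epsilon$, because $g_r\ge1$ and $g_r$ is nonincreasing in $\epsilon$. No constant in Steps 1 to 4 depends on the approximating model or on $\epsilon$.

### C.1 Step 1: Replacing the gate by convex cells

Take an MMoE with $g$ experts, effect rank at most $r$ and error at most $\epsilon$. Let $\mathcal N=\ker B$, so that $\dim\mathcal N\ge L-r$. Put

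$$
Y_l=2\hat\theta_l-1,\qquad f_l=\mathsf E_{\preceq l}Y_l,\qquad h_l=\operatorname{sign}f_l,
$$

with $\operatorname{sign}0=1$. Since $|q_l|^2=(1+f_l^2)/2$, and similarly for $\mathsf E_{-l}q_l$, Lemma 2 gives

$$
\mathbb E|f_l|\ge\mathbb Ef_l^2\ge1-2L\delta,\qquad \mathbb E(\mathsf E_{-l}f_l)^2\le2\delta.
$$

Therefore $\mathbb P(Y_l\ne h_l(w))\le L\delta$ and $\mathbb E|\mathsf E_{-l}h_l|\le\sqrt{2\delta}+2L\delta$.

Independently of $w$, draw independent standard Gumbel variables $\Gamma_j$ and one response $y^j$ from each expert. Let $J(w)$ maximize $\alpha_{j0}+\beta_j^Tw+\Gamma_j$, with ties resolved by the smallest index. Then $\mathbb P(J(w)=j\mid w)=\pi_j(w)$ (McFadden, 1974), so $y^{J(w)}$ has the conditional law of the MMoE.

Let $\phi_l(w)\in\{-1,1\}$ be the value of $Y_l$ computed from $y^{J(w)}$. By averaging, we can fix the variables $\Gamma_j$ and $y^j$ so that $\sum_l\Phi(\phi_l\ne h_l)\le L^2\delta$. Then

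$$
\Phi(\phi_l\ne h_l)\le C\epsilon,\qquad
\mathbb E|\mathsf E_{-l}\phi_l|\le C\sqrt\epsilon .\tag{9}
$$

The cells $\{J=j\}$ are convex, and every $\phi_l$ is constant on each of them. Moreover, $\phi_l$ is invariant under translations in $\mathcal N$, while $h_l$ is invariant under translations in $W_l=\operatorname{span}\{e_k:k>l\}$.

### C.2 Step 2: Combining the two invariances

Let $O$ be the product of the open intervals on which the densities are positive. Fix a compact box $Q\subset O$ with $\Phi(Q^c)\le1/(16L)$.

The next proof divides a long move into short ones, as in the subadditivity argument of Kindler and O'Donnell (2012).

**Lemma 3.** *For every $\tau>0$ there is $c_1>0$ such that the following holds for all sufficiently small $\epsilon$ and every $l$. Put*

$$
\mathcal U_l=\mathcal N+\{v\in W_l:|v|\le c_1/\epsilon\}.
$$

*There is a Borel set $\mathcal G_l\subseteq Q$ with $\operatorname{vol}(Q\setminus\mathcal G_l)\le\tau$ such that $\phi_l(w)=\phi_l(w')$ whenever $w,w'\in\mathcal G_l$ and $w-w'\in\mathcal U_l$.*

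*Proof.* Choose $\kappa\in(0,1)$ so that the boxes $Q_j=Q+j\kappa(Q-Q)$, $j=1,2$, lie in $O$. Choose $\rho>0$ so that $\kappa(Q-Q)$ contains the closed ball of radius $\rho$ about zero.

Let $z\in\mathcal N$ and $v\in W_l$ with $|v|\le\rho$. For $w\in Q_1$, we have $w+v\in Q_2$ and

$$
\phi_l(w+v+z)=\phi_l(w+v),\qquad h_l(w+v)=h_l(w).
$$

So the move by $v+z$ can change $\phi_l$ only if $\phi_l\ne h_l$ at $w$ or at $w+v$. The density of $\Phi$ is bounded below on $Q_2$. By (9),

$$
\operatorname{vol}\{w\in Q_1:\phi_l(w+v+z)\ne\phi_l(w)\}\le C_1\epsilon .
$$

Let $\mathcal V=\mathcal U_l\cap(Q-Q)$, a symmetric compact convex set. If $\mathcal V=\{0\}$, take $\mathcal G_l=Q$. Otherwise, divide any $u\in2\mathcal V$ into $\lceil2c_1/(\rho\epsilon)\rceil$ equal moves of the above kind. When $w\in Q$ and $w+u\in Q_1$, all intermediate points lie in $Q_1$ by convexity. Hence

$$
\operatorname{vol}\{w\in Q:w+u\in Q_1,\ \phi_l(w+u)\ne\phi_l(w)\}\le C_1(2c_1/\rho+\epsilon).\tag{10}
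$$

Draw $u$ uniformly from $2\mathcal V$, using Lebesgue measure on its linear span. Let $\mathcal G_l$ consist of those $w\in Q$ for which the event in (10) has probability less than $\frac12(\kappa/2)^L$. By Fubini's theorem and Markov's inequality, $\operatorname{vol}(Q\setminus\mathcal G_l)\le\tau$ when $c_1$ and $\epsilon$ are small.

Finally, let $w,w'\in\mathcal G_l$ with $w-w'\in\mathcal U_l$. Then $w-w'\in\mathcal V$. The set $w+\kappa\mathcal V$ lies in $Q_1$, in $w+2\mathcal V$ and in $w'+2\mathcal V$, and it occupies a fraction at least $(\kappa/2)^L$ of each of the last two sets. Thus $\phi_l$ equals $\phi_l(w)$ on more than half of it and equals $\phi_l(w')$ on more than half of it. The two values agree. ∎

### C.3 Step 3: Most of the probability lies in short cells

Let $S$ be the diameter of $Q$, and let $0<\gamma\le1/S$. A *piece* is an intersection of a cell with $Q$ that has positive volume. Call a piece $D$ *$l$-long* if

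$$
e_l\in\gamma(D-D)+\gamma\,\mathcal U_l,
$$

and *short* if it is not $l$-long for any $l$. Let $\Omega_l$ be the union of the $l$-long pieces.

Fix $|s|\le S$. For an $l$-long piece $D$, write $se_l=a+u$ with $a=S\gamma(d-d')$, where $d,d'\in D$ and $u\in\mathcal U_l$. Both the set $(1-S\gamma)D+S\gamma d'$ and its translate by $a$ lie in $D$. Hence

$$
\operatorname{vol}\{w\in D:w+a\notin D\}\le LS\gamma\operatorname{vol}D .
$$

If $w\in D$, $w+a\in D\cap\mathcal G_l$ and $w+se_l\in\mathcal G_l$, then Lemma 3 gives

$$
\phi_l(w+se_l)=\phi_l(w+a)=\phi_l(w).
$$

Summing the exceptional volumes over the disjoint pieces yields

$$
\operatorname{vol}\{w\in\Omega_l:w+se_l\in Q,\ \phi_l(w+se_l)\ne\phi_l(w)\}\le LS\gamma\operatorname{vol}Q+2\tau .\tag{11}
$$

Draw $w\sim\Phi$, and obtain $w'$ by resampling its $l$th coordinate. The densities are bounded on $Q$ and on its sides. Integrating (11) over $s$ therefore gives

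$$
\mathbb P\{w\in\Omega_l,\ \phi_l(w')\ne\phi_l(w)\}\le\frac1{16L}+C_2(\gamma+\tau),
$$

where $C_2$ depends only on $Q$ and $\Phi$. By (9), the left side equals

$$
\tfrac12\mathbb E\big[1_{\Omega_l}(1-\phi_l\,\mathsf E_{-l}\phi_l)\big]\ge\tfrac12\Phi(\Omega_l)-C\sqrt\epsilon .
$$

Fix $\gamma$ and $\tau$ with $C_2(\gamma+\tau)\le1/(32L)$, and then take $c_1$ from Lemma 3. For small $\epsilon$, we obtain $\Phi(\Omega_l)\le1/(4L)$ for every $l$. The short pieces thus have total probability at least $1-\frac1{16}-\frac14>\frac12$.

### C.4 Step 4: Bounding the volume of a short cell

Let $D$ be short. For each $l$, the set $\gamma(D-D)+\gamma\mathcal U_l$ is convex and symmetric, has zero in its interior, and omits $e_l$. By separation, there is a vector $\lambda_l$ with $\lambda_l^Te_l=1$ and $|\lambda_l^Tv|\le1$ on this set. It follows that

$$
\lambda_l\perp\mathcal N,\qquad
|\lambda_{lk}|\le\frac{\epsilon}{\gamma c_1}\quad(k>l),\qquad
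|\lambda_l^Tv|\le\frac1\gamma\quad(v\in D-D).
$$

Let $M$ be the matrix with rows $\lambda_l^T$. Its rank is at most $r$, because its rows are orthogonal to $\mathcal N$. Let $T$ be its lower triangular part, including the diagonal. Then $\det T=1$, and for $v\in D-D$,

$$
|Mv|\le\frac{\sqrt L}{\gamma},\qquad|Tv-Mv|\le\frac{LS\epsilon}{\gamma c_1}.
$$

Thus $T(D-D)$ lies within distance $C\epsilon$ of a ball of bounded radius in an $r$-dimensional subspace. Since $T$ preserves volume,

$$
\operatorname{vol}D\le\operatorname{vol}(D-D)=\operatorname{vol}T(D-D)\le C\epsilon^{L-r}.
$$

The density of $\Phi$ is bounded on $Q$, and there are at most $g$ pieces. Step 3 now gives $gC\epsilon^{L-r}\ge1/2$, which proves part (i). ∎

### C.5 Step 5: The matching construction

For a latent class target, successive quantile transforms give $\theta_i=T(U_i)$, where $T$ is constant on the boxes of a finite grid in $[0,1)^L$. We identify $[0,1)$ with $\mathbb T$ and count zero as a grid point.

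Let $\epsilon\le1/e$. Put $M=1$ for uniform effects and $M=\sqrt{\log(1/\epsilon)}$ for normal effects. By Dilworth's theorem and further splitting, partition the levels into exactly $r$ chains.

Consider a chain of length $q$, and denote its effects from coarsest to finest by $w_1,\dots,w_q$. Set

$$
\sigma_1=1,\qquad\sigma_k=\frac{\epsilon^{k-1}}{M^{k-2}}\quad(k\ge2),\qquad\eta=\sum_{k=1}^q\sigma_kw_k .
$$

With $\Phi_1$ the common distribution function of the effects, define labels modulo one by

$$
V_1=\Phi_1(\eta),\qquad V_k=M\eta/\sigma_k\quad(k\ge2).
$$

Define $Z_k$ by the same formulas, with $\eta$ replaced by $\sum_{j\le k}\sigma_jw_j$. Then $Z_k$ is constant within each unit of the corresponding level.

*Accuracy.* Conditionally on the effects of all earlier levels in the design, the labels $Z$ of the units of a given level are independent. Each is either exactly uniform or a normal variable of variance $M^2$ reduced modulo one. In the latter case, its Fourier series shows that its density differs from one by at most

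$$
2\sum_{t\ge1}e^{-2\pi^2M^2t^2}\le\epsilon.
$$

The joint law of the labels of all units meeting $I$ is therefore within $L|I|\epsilon$ in total variation of independent uniform labels. Each $Z_k$ has density at most two.

The distance on $\mathbb T$ between $V_k$ and $Z_k$ is at most $\epsilon\sum_{j>k}|w_j|$. This bound is independent of $Z_k$ and has expectation at most $L\epsilon$. Hence $V_k$ and $Z_k$ lie in different grid intervals with probability at most $C\epsilon$. Also, $\mathbb P(|\eta|>2M)$ is zero for uniform effects and at most $2\epsilon$ for normal effects, since $\sum_k\sigma_k\le2$ and $\sum_k\sigma_k^2\le2$.

Compute the vector $V_i$ of all labels of observation $i$ after clipping each predictor to $[-2M,2M]$. Draw its response from $H(\cdot\mid T(V_i))$. By the preceding bounds, the joint law on $I$ is within $C\epsilon$ of the target in total variation.

*Number of experts.* On $[-2M,2M]$, the grid intervals containing $V_1,\dots,V_q$ form a step function of $\eta$. The number of steps is bounded if $q=1$. For $q\ge2$, it is at most

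$$
CM^2/\sigma_q=CM^q\epsilon^{-(q-1)}\le C(M^2/\epsilon)^{q-1}.
$$

The numbers $q-1$ sum to $L-r$ over the chains. So $T(V)$ is constant on each box of a grid in $\mathbb R^r$ with at most $C(M^2/\epsilon)^{L-r}$ boxes. Give each box the corresponding expert $H(\cdot\mid T(V))$.

It remains to realize this grid by a gate, using the device of Fung et al. (2019). For cut points $a_1<\dots<a_{n-1}$, the affine function $\sum_{v<j}(\eta-a_v)$ is the unique largest of these $n$ functions in the interior of the $j$th interval. Score each box by the sum of its $r$ such functions, multiplied by $t$. The gate has effect rank at most $r$, and it converges almost surely to the box indicators as $t\to\infty$. By dominated convergence, a finite $t$ adds at most $\epsilon$ to the total variation error.

Replacing $\epsilon$ by a constant multiple proves part (ii). ∎
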